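# Strong convergence without anchoring of the inertial subgradient extragradient algorithm for box-constrained equilibrium problems of finite order, and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods in Hilbert spaces are usually made strongly convergent by an anchoring term with non-summable weights. We prove that this term is unnecessary for a class of pseudomonotone equilibrium problems on a box in $L^2(\Omega)$, with $\Omega$ bounded. Besides the standard Lipschitz-type and weak semicontinuity hypotheses, we assume an angle condition in a norm that is locally equivalent to a negative Sobolev norm. The inertial subgradient extragradient algorithm then converges in norm when its damping and inertial terms are summable or absent. No bang-bang structure or source condition is required. The projected gradient method and FISTA also converge in norm on box-constrained least squares problems with such a norm, including unregularized distributed control of the Poisson and heat equations. For the extragradient and projected gradient methods, a counterexample shows that the norm equivalence cannot be replaced by a two-sided estimate with different Sobolev exponents, however close they are.

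**Keywords:** Equilibrium problem, subgradient extragradient method, strong convergence, box constraints, singular control, FISTA.

**AMS Subject Classification 2010:** 90C33, 47J25, 49M05, 65K15.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $B$ be a bifunction. The equilibrium problem of Blum and Oettli [7] reads

$$\text{find } r\in\mathscr S \text{ such that } B(r,t)\ge 0\quad\text{for all } t\in\mathscr S. \tag{1}$$

Extragradient and subgradient extragradient methods [11, 22] are the standard explicit methods for it. In infinite dimensions, unanchored projection and proximal methods may converge only weakly [1, 15, 16]. A large literature therefore adds an anchoring term, often with box-constrained optimal control as the application (see, e.g., [24]).

Zeghad and Daili [25] start each subgradient extragradient step from

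$$s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big),$$

and prove strong convergence when $\sum\delta_m=\infty$. Their comparative experiments, on a box-constrained Nash–Cournot model in $\mathbb R^5$, use the summable sequence $\delta_m=1/(20(m+1)^2)$ instead. Their Table 1 also reports smaller errors when $\delta_m$ decays faster. This raises the question whether the anchor is needed at all for box-constrained models in function spaces.

The results we know of do not decide this question.

- The projected Landweber method converges weakly [14].
- The projected gradient method converges in norm for bang-bang solutions under a growth condition [20]. For other solutions, strong convergence has been obtained by changing the iteration [19, 24].
- Norm convergence holds for even functionals [10], and for certain problems with a lattice cone and finitely many linear equations [3, 8].
- FISTA converges weakly (Jang–Ryu and Boţ–Fadili–Nguyen; see [4]). It converges strongly for quadratics on affine sets [2], but not in general [5].

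The difficulty lies in the *singular set*, where the solution is strictly between its bounds. There the iterates have room to oscillate. This set can be any measurable set, because every $r\in\mathscr S$ minimizes $\|Kv-Kr\|^2$ over $\mathscr S$.

The purpose of this paper is to answer the question for problems governed by a compact operator $K$ of *finite order*. This means that $\|Ke\|$ is locally a negative Sobolev norm of $e$ (Definition 2). We prove three results.

1. On a box, under the usual hypotheses and an angle condition in this norm, the algorithm of [25] converges strongly with summable or zero damping and summable inertial terms (Theorem 1).
2. For smooth strongly convex functions of $Kv$, the projected gradient method and FISTA converge strongly on a box. Under unbounded pointwise constraints, such as $v\ge0$, they converge in $L^p$ for $p<2$, provided a minimizer exists (Theorem 2).
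3. If only $\|e\|_{-\nu'}\lesssim\|Ke\|\lesssim\|e\|_{-\nu}$ is known, with $\nu<\nu'$, then the extragradient and projected gradient methods can fail to converge strongly (Theorem 3).

Our starting point is Bruck's idea [10] of testing the iterates against a reflected error. On a box the reflected error is infeasible, and restricting it to the singular set destroys its smallness in negative norms. We repair it with local polynomial corrections, in the manner of the Calderón–Zygmund decomposition with vanishing moments [21]. Off the singular set we use the classical fact that weak convergence to an extreme value is strong [23]. The counterexample uses Hundal's slowly turning curve [16].

Section 2 contains the localization lemmas, and Section 3 the analysis of the algorithm. Section 4 treats variational inequalities and minimization. Section 5 gives examples and the counterexample, and Section 6 concludes.

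## 2 Basic definitions and lemmas

From now on, $\Omega\subset\mathbb R^d$ is bounded and open, and $\mathscr H=L^2(\Omega)$. Functions are extended by zero outside $\Omega$. We write $|E|$ for Lebesgue measure and $C$ for constants that may change from line to line. The feasible set is

$$\mathscr S=\{v\in\mathscr H:\ \underline v\le v\le\overline v\ \text{a.e.}\}\neq\emptyset,$$

where $\underline v,\overline v$ are measurable and may take infinite values.

**Definition 1.** The set $\mathscr S$ is a *box* if $\underline v,\overline v\in\mathscr H$. For $r\in\mathscr S$ put

$$w_r=\min\{r-\underline v,\ \overline v-r\},\qquad D(r)=\{\phi\in\mathscr H:\ |\phi|\le\min\{1,w_r\}\ \text{a.e.}\}.$$

The *singular set* of $r$ is $\{w_r>0\}$.

The set $D(r)$ is bounded and symmetric, and $r+D(r)\subset\mathscr S$.

For $\nu=(\nu_1,\dots,\nu_d)\in(0,\infty)^d$ define the mutually dual norms

$$\|g\|_{\pm\nu}^2=\int_{\mathbb R^d}\Big(1+\sum_j|\xi_j|^{2\nu_j}\Big)^{\pm1}|\hat g(\xi)|^2\,d\xi .$$

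When all $\nu_j$ are equal, they are equivalent to the usual Sobolev norms.

**Definition 2.** A compact linear operator $K$ from $\mathscr H$ to a Hilbert space $Y$ has *finite order* if almost every point of $\Omega$ lies in an open set $U\subset\Omega$ for which there are $\nu$ and $C$ such that

$$|\langle e,\psi\rangle|\le C\|Ke\|\,\|\psi\|_{\nu}\qquad\text{for all } e\in\mathscr H,\ \psi\in C_c^\infty(U), \tag{2}$$

$$\|K\phi\|\le C\|\phi\|_{-\nu}\qquad\text{for all }\phi\in\mathscr H\text{ vanishing outside } U. \tag{3}$$

For instance, $K$ has finite order if $\|Ke\|$ is equivalent to $\|e\|_{-\nu}$. In general, countably many of the sets $U$ cover $\Omega$ up to a null set. By (2), $K$ is injective. Consequently, **a bounded sequence $\{e_n\}$ with $Ke_n\to0$ converges weakly to zero.**

Fix $\nu$ and an integer $k\ge\max_j\nu_j$, and let $\mathcal P$ be the space of polynomials of degree less than $k$. For $0<\tau\le1$ put $h_j=\tau^{1/\nu_j}$. Partition $\mathbb R^d$ into a grid of rectangles with sides $h_1,\dots,h_d$, called *cells*.

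**Lemma 1.** *The following hold with constants independent of $\tau$.*

(i) *If $\phi\in L^2(\mathbb R^d)$ and $\int_Q\phi q=0$ for every cell $Q$ and every $q\in\mathcal P$, then $\|\phi\|_{-\nu}\le C\tau\|\phi\|$.*

(ii) *If $\psi\in C_c^\infty(\mathbb R^d)$, then $\|\psi\|_\nu\le C\tau^{-1}\big(\|\psi\|+\sum_jh_j^k\|\partial_j^k\psi\|\big)$.*

*Proof.* (i) Let $\|g\|_\nu\le1$. Write $g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g$ to $\{\max_j|h_j\xi_j|\le1\}$. Outside this set some $|\xi_j|^{\nu_j}$ exceeds $1/\tau$, so $\|g_2\|\le\tau$. Inside it, for multi-indices with $|\alpha|=k$,

$$|h^\alpha\xi^\alpha|\le\max_j|h_j\xi_j|^{\nu_j}=\tau\max_j|\xi_j|^{\nu_j}.$$

The Bramble–Hilbert lemma [9], rescaled from the unit cube, gives

$$\sum_Q\operatorname{dist}_{L^2(Q)}(g_1,\mathcal P)^2\le C\sum_{|\alpha|=k}h^{2\alpha}\|\partial^\alpha g_1\|^2\le C\tau^2 .$$

Hence $|\langle\phi,g\rangle|\le C\tau\|\phi\|$.

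(ii) Use $|\xi_j|^{2\nu_j}\le\tau^{-2}(1+|h_j\xi_j|^{2k})$ and Plancherel's identity. □

The next lemma replaces multiplication by an indicator function $1_F$, which need not be bounded in negative Sobolev norms.

**Lemma 2.** *Let $K$ satisfy (2) and (3) on $U$, let $F\subset U$ be measurable, and let $\eta>0$. There are $C_\eta,\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$ and $e\in\mathscr H$, some $\phi\in\mathscr H$ satisfies*

$$|\phi|\le C_\eta1_F,\qquad\|K\phi\|\le C_\eta\tau,\qquad\langle e,\phi\rangle\ge\int_F|e|-\eta\|e\|-C_\eta\frac{\|Ke\|}{\tau}.$$

*Proof.* Choose a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $|\Omega|\int_{(0,1)^d}(1-\chi)\le\eta^2/4$. Let $\chi_Q$ be its rescaled copy on the cell $Q$. Since $\mathcal P$ is finite-dimensional, there is $c\in(0,1/2]$, depending only on $\chi$ and $k$, such that

$$\int_Q\chi_Qq^2\ge2c|Q|\,\|q\|_{L^\infty(Q)}^2\qquad(q\in\mathcal P).$$

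Call $Q$ *good* if $Q\subset U$ and $|Q\setminus F|\le c|Q|$. On a good cell,

$$\int_{Q\cap F}\chi_Qq^2\ge c|Q|\,\|q\|_{L^\infty(Q)}^2\qquad(q\in\mathcal P). \tag{4}$$

Let $G_\tau$ be the union of the good cells. We claim that

$$|F\setminus G_\tau|+|G_\tau\setminus F|\to0\qquad(\tau\to0). \tag{5}$$

Averaging over cells is a contraction of $L^1(\mathbb R^d)$, and it converges to the identity on continuous compactly supported functions. So the cell averages of $1_F$ converge to $1_F$ in $L^1$. They differ from $1_F$ by at least $c$ on $G_\tau\setminus F$, and also on the part of $F$ in cells with $|Q\setminus F|>c|Q|$. The rest of $F\setminus G_\tau$ consists of points of $U$ within one cell diameter of $\partial U$, and its measure tends to zero. This proves (5).

On each good cell, let $q_Q$ be the orthogonal projection of $\operatorname{sgn}e$ onto $\mathcal P$ in $L^2(Q\cap F,\chi_Q\,dx)$. By (4), $\|q_Q\|_{L^\infty(Q)}\le c^{-1/2}$. Summing over the good cells, put

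$$X=\sum\chi_Q,\qquad\psi=\sum\chi_Qq_Q\in C_c^\infty(U),\qquad\phi=1_F\,(X\operatorname{sgn}e-\psi).$$

Then $|\phi|\le(1+c^{-1/2})1_F$, and $\phi$ is orthogonal to $\mathcal P$ on every cell. Lemma 1(i) and (3) give $\|K\phi\|\le C_\eta\tau$.

The functions $\psi$ and $h_j^k\partial_j^k\psi$ are bounded independently of $\tau$ and $e$. So Lemma 1(ii) and (2) give $|\langle e,\psi\rangle|\le C_\eta\|Ke\|/\tau$. Finally,

$$\langle e,\phi\rangle=\int_F|e|-\langle e,\psi\rangle-\int_F(1-X)|e|+\int_{G_\tau\setminus F}e\psi .$$

The last two terms together are at most

$$\Big[\big(|F\setminus G_\tau|+\eta^2/4\big)^{1/2}+c^{-1/2}|G_\tau\setminus F|^{1/2}\Big]\|e\|$$

in absolute value. By (5), the bracket is at most $\eta$ for small $\tau$. □

**Lemma 3.** *Let $K$ have finite order, let $r\in\mathscr S$, and let $\{x_n\}\subset\mathscr S$ be bounded. Suppose that $\|K(x_n-r)\|\le\tau_n$, where $0<\tau_n\to0$. Suppose also that there is $c\ge0$ such that, for all sufficiently small $\theta>0$,*

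$$\limsup_{n\to\infty}\langle x_n-r,\phi_n\rangle\le c\,\theta^2\quad\text{whenever }\phi_n\in D(r)\text{ and }\|K\phi_n\|\le\theta\tau_n\text{ for all }n. \tag{6}$$

*Then $x_n\to r$ in $L^p(\Omega)$ for $1\le p<2$. If $\mathscr S$ is a box, then $x_n\to r$ in $\mathscr H$.*

*Proof.* Put $e_n=x_n-r$ and $R=\sup\|e_n\|$. We have $e_n\rightharpoonup0$. On $\{w_r=0\}$ there is a sign function, independent of $n$, whose product with $e_n$ is $|e_n|$. Therefore $\int_{\{w_r=0\}}|e_n|\to0$.

Let $U$ be as in Definition 2, let $j\ge1$, and put $F=U\cap\{w_r\ge1/j\}$. Given $\eta>0$, set $\Lambda=C_\eta/\eta$. For large $n$, Lemma 2 with $\tau=\Lambda\tau_n$ provides $\tilde\phi_n$ such that

$$|\tilde\phi_n|\le C_\eta1_F,\qquad\|K\tilde\phi_n\|\le C_\eta\Lambda\tau_n,\qquad\langle e_n,\tilde\phi_n\rangle\ge\int_F|e_n|-\eta(R+1).$$

If $\theta\le\Lambda/j$, then $\phi_n=\theta\tilde\phi_n/(C_\eta\Lambda)$ belongs to $D(r)$ and satisfies $\|K\phi_n\|\le\theta\tau_n$. By (6), for small $\theta$,

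$$\limsup_{n\to\infty}\int_F|e_n|\le\eta(R+1)+c\,C_\eta\Lambda\theta .$$

Letting $\theta\to0$ and then $\eta\to0$ gives $\int_F|e_n|\to0$.

Countably many such sets $F$ cover the singular set up to a null set. Hence $e_n\to0$ in measure on $\Omega$. Boundedness in $L^2$ gives convergence in $L^p$ for $p<2$. On a box, $|e_n|\le\overline v-\underline v\in L^2$, and dominated convergence gives convergence in $L^2$. □

## 3 Algorithm and convergence analysis

Let $B:\mathscr H\times\mathscr H\to\mathbb R$ satisfy $B(v,v)=0$, and let $EQ(B,\mathscr S)$ be the solution set of (1). We use the following conditions.

**(H1)** For $v,t\in\mathscr S$, $B(v,t)\ge0$ implies $B(t,v)\le0$.

**(H2)** There is $L>0$ such that, for all $v,t,z\in\mathscr H$,
$$B(v,z)-B(v,t)-B(t,z)\le L\big(\|v-t\|^2+\|t-z\|^2\big).$$

**(H3)** Each $B(v,\cdot)$ is convex and continuous on $\mathscr H$.

**(H4)** If $x_m,t\in\mathscr S$ and $x_m\rightharpoonup x$, then $\limsup B(x_m,t)\le B(x,t)$.

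**(H5)** The sequences $\delta_m\in[0,1)$, $\varepsilon_m\ge0$, $\sigma_m\ge0$ and $\omega_m-1\ge0$ are summable.

**(H6)** There are an operator $K$ of finite order and $\kappa>0$ such that, for every $r\in EQ(B,\mathscr S)$,
$$B(t,r+\phi)\le0\quad\text{whenever } t\in\mathscr S,\ \ \phi\in D(r),\ \ \|K\phi\|\le\kappa\|K(t-r)\|.$$

**Remark 1.** Conditions (H1)–(H4) are the usual ones. Condition (H5) allows $\delta_m\equiv0$, and it holds for the parameters in the comparative experiments of [25].

Pseudomonotonicity already gives the inequality in (H6) for $\phi=0$. Condition (H6) asks that it survive perturbations on the singular set that are small relative to $t-r$ in the norm $\|K\cdot\|$. For a variational inequality, this is an angle condition between the operator at $t$ and the error $t-r$. It is unaffected if $B(t,\cdot)$ is multiplied by a positive function of $t$.

The iteration is that of [25], without a stopping test.

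> **Algorithm 1**
>
> **Initialization.** Take $v_0,v_1\in\mathscr S$, $\rho_1>0$, $\gamma>0$, $\zeta\in(0,1)$ and $\mu\in(0,2/(1+\zeta))$.
>
> **Step 1.** Choose $\gamma_m\in[0,\gamma]$ with $\gamma_m\|v_m-v_{m-1}\|\le\varepsilon_m$, and set
> $$s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big).$$
>
> **Step 2.** Set
> $$t_m=\arg\min_{t\in\mathscr S}\Big\{\rho_mB(s_m,t)+\tfrac12\|t-s_m\|^2\Big\}.$$
> Choose a subgradient $u_m$ of $B(s_m,\cdot)$ at $t_m$ such that $s_m-\rho_mu_m-t_m$ is normal to $\mathscr S$ at $t_m$.
>
> **Step 3.** With $\mathscr T_m=\{t:\langle s_m-\rho_mu_m-t_m,\,t-t_m\rangle\le0\}$, set
> $$v_{m+1}=\arg\min_{t\in\mathscr T_m}\Big\{\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\Big\}.$$
> Put
> $$A_m=\|s_m-t_m\|^2+\|v_{m+1}-t_m\|^2,\qquad M_m=B(s_m,v_{m+1})-B(s_m,t_m)-B(t_m,v_{m+1}).$$
> Set $\rho_{m+1}=\min\{\zeta A_m/(2M_m),\ \omega_m\rho_m+\sigma_m\}$ if $M_m>0$, and $\rho_{m+1}=\omega_m\rho_m+\sigma_m$ otherwise.

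The subgradient $u_m$ exists by (H3), and its choice ensures $\mathscr S\subset\mathscr T_m$. The next lemma is the computation in [25, Lemmas 4 and 5], with an arbitrary feasible point in place of a solution.

**Lemma 4.** *Assume (H2), (H3) and (H5). Then $\rho_m$ has a positive limit, and for every $p\in\mathscr S$,*

$$\|v_{m+1}-p\|^2\le\|s_m-p\|^2+2\mu\rho_mB(t_m,p)-\mu_m^*A_m, \tag{7}$$

*where $\mu_m^*=\min\{\mu,2-\mu\}-\mu\zeta\rho_m/\rho_{m+1}$ has a positive limit.*

*Proof.* By (H2), $\rho_m\ge\min\{\rho_1,\zeta/(2L)\}$. The inequality $\rho_{m+1}\le\omega_m\rho_m+\sigma_m$ and (H5) show that $\rho_m$ converges. Thus $\mu_m^*\to\min\{\mu,2-\mu\}-\mu\zeta>0$.

The inclusion $v_{m+1}\in\mathscr T_m$ and the optimality condition in Step 3 give, respectively,

$$\langle s_m-t_m,v_{m+1}-t_m\rangle\le\rho_m\big(B(s_m,v_{m+1})-B(s_m,t_m)\big),$$

$$\langle s_m-v_{m+1},p-v_{m+1}\rangle\le\mu\rho_m\big(B(t_m,p)-B(t_m,v_{m+1})\big).$$

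Multiply the first by $2\mu$ and the second by $2$, and add. Expanding the inner products yields

$$\|v_{m+1}-p\|^2\le\|s_m-p\|^2+2\mu\rho_m\big(B(t_m,p)+M_m\big)-\mu A_m+(\mu-1)\|s_m-v_{m+1}\|^2 .$$

Now use $2M_m\le\zeta A_m/\rho_{m+1}$ and, if $\mu>1$, $\|s_m-v_{m+1}\|^2\le2A_m$. □

**Lemma 5.** *Assume (H1)–(H5) and $EQ(B,\mathscr S)\ne\emptyset$. Then $\sum\|s_m-v_m\|<\infty$ and $A_m\to0$. The sequences $\{v_m\}$ and $\{t_m\}$ converge weakly to a solution $r$, and $\lim\|v_m-r\|$ exists.*

*Proof.* Let $p$ be any solution. By (H1), $B(t_m,p)\le0$. For large $m$, (7) therefore gives

$$\|v_{m+1}-p\|\le\|s_m-p\|\le\|v_m-p\|+\varepsilon_m+\delta_m\|p\|.$$

Hence $\|v_m-p\|$ converges, and $\|s_m-v_m\|\le\varepsilon_m+\delta_m\|v_m\|$ is summable. Returning to (7), we get $A_m\to0$.

For arbitrary $p\in\mathscr S$, inequality (7) and $\|v_{m+1}-s_m\|\to0$ give $\liminf B(t_m,p)\ge0$. By (H4), every weak cluster point of $\{t_m\}$, and hence of $\{v_m\}$, is a solution. Opial's lemma completes the proof. □

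**Theorem 1.** *Let $\mathscr S$ be a box. Assume (H1)–(H6) and $EQ(B,\mathscr S)\neq\emptyset$. Then the sequence $\{v_m\}$ generated by Algorithm 1 converges in norm to a solution of (1).*

*Proof.* Let $r$ be the weak limit from Lemma 5, and put $\ell=\lim\|v_m-r\|=\lim\|t_m-r\|$. It suffices to find a subsequence of $\{t_m\}$ that converges to $r$ in norm.

Since $K$ is compact, $\tau_m:=\|K(t_m-r)\|\to0$. If $\tau_m=0$ infinitely often, then $t_m=r$ infinitely often and we are done. Otherwise choose $m_0$ such that $\tau_m>0$ and $\mu_m^*>0$ for $m\ge m_0$. There are infinitely many indices $n_1<n_2<\cdots$ with

$$\tau_{n_j}=\min_{m_0\le m\le n_j}\tau_m .$$

We verify (6) for $\{t_{n_j}\}$ with $c=0$. Let $\theta\le\kappa$, and let $\phi_j\in D(r)$ satisfy $\|K\phi_j\|\le\theta\tau_{n_j}$. Then $\phi_j\rightharpoonup0$. Put $p_j=r-\phi_j$. By (H6) and the choice of $n_j$,

$$B(t_m,p_j)\le0\qquad(m_0\le m\le n_j).$$

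Fix $N\ge m_0$ and put $E_N=\sum_{m\ge N}\|s_m-v_m\|$. For $n_j\ge N$, iterating (7) gives

$$\|v_{n_j+1}-p_j\|\le\|v_N-p_j\|+E_N .$$

Square this inequality and cancel $\|\phi_j\|^2$. All the sequences involved are bounded, so, with $C$ independent of $j$ and $N$,

$$\|v_{n_j+1}-r\|^2+2\langle v_{n_j+1}-r,\phi_j\rangle\le\|v_N-r\|^2+2\langle v_N-r,\phi_j\rangle+CE_N .$$

Let $j\to\infty$. Since $\phi_j\rightharpoonup0$ and $\|v_{n_j+1}-t_{n_j}\|\to0$, we obtain

$$2\limsup_{j\to\infty}\langle t_{n_j}-r,\phi_j\rangle\le\|v_N-r\|^2-\ell^2+CE_N .$$

The right side tends to zero as $N\to\infty$. Thus (6) holds, and Lemma 3 gives $t_{n_j}\to r$ in norm. □

**Remark 2.** The proof uses only three properties of the method:

- $t_m\in\mathscr S$ converges weakly to a solution;
- $\|v_{m+1}-t_m\|\to0$;
- for large $m$, $\|v_{m+1}-p\|\le\|v_m-p\|+e_m$ whenever $p\in\mathscr S$ and $B(t_m,p)\le0$, with a summable sequence $e_m\ge0$ independent of $p$.

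The conclusion holds for every method with these properties.

## 4 Application to variational inequality and minimization problems

For an operator $\Psi:\mathscr H\to\mathscr H$, the choice $B(v,t)=\langle\Psi(v),t-v\rangle$ turns (1) into a variational inequality. The operator in the first corollary need be neither a gradient nor monotone.

**Corollary 1.** *Let $\mathscr S$ be a box, let $K:\mathscr H\to Y$ have finite order, and let $q\in\mathscr H$. Let $G:Y\to Y$ be strongly monotone and Lipschitz, and let $\lambda:Y\to(0,\infty)$ be continuous. Suppose that*

$$\Psi(v)=\lambda(Kv)\big(K^*G(Kv)+q\big)$$

*is Lipschitz, as it is when $\lambda\equiv1$. Then the variational inequality has a unique solution, and under (H5) Algorithm 1 converges to it in norm.*

*Proof.* The factor $\lambda$ changes neither the solutions nor the sign of $B$. The operator $\Psi_0=K^*G(K\cdot)+q$ is continuous and strictly monotone, and $\mathscr S$ is bounded. So there is a unique solution $r$, and (H1) holds. Lipschitz continuity gives (H2), (H3) is clear, and compactness of $K$ gives (H4).

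For $\phi\in D(r)$ we have $r\pm\phi\in\mathscr S$, so $\langle\Psi_0(r),\phi\rangle=0$. Let $c_G$ and $L_G$ be the monotonicity and Lipschitz constants of $G$. For $t\in\mathscr S$,

$$\begin{aligned}\langle\Psi_0(t),r+\phi-t\rangle&\le\langle G(Kt)-G(Kr),\,K\phi-K(t-r)\rangle\\&\le\|K(t-r)\|\big(L_G\|K\phi\|-c_G\|K(t-r)\|\big).\end{aligned}$$

Thus (H6) holds with $\kappa=c_G/L_G$. □

Next is the function-space form of the test model in [22, 25].

**Corollary 2.** *Let $\mathscr S$ be a box, and let $B(v,t)=\langle Pv+Qt+q,\,t-v\rangle$, where $P,Q$ are bounded and self-adjoint with $0\le Q\le P$. If $K=(P+Q)^{1/2}$ has finite order, then under (H5) Algorithm 1 converges in norm to the unique solution.*

*Proof.* With $f(v)=\frac12\|Kv\|^2+\langle q,v\rangle$ we have

$$B(v,t)=f(t)-f(v)-\tfrac12\langle(P-Q)(t-v),t-v\rangle .$$

This identity gives (H1) and (H2). The bifunction is continuous, convex in $t$ and concave in $v$, which gives (H3) and (H4). The only solution is the minimizer $r$ of $f$ on $\mathscr S$. For $\phi\in D(r)$ and $t\in\mathscr S$,

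$$B(t,r+\phi)\le f(r+\phi)-f(t)\le\tfrac12\|K\phi\|^2-\tfrac12\|K(t-r)\|^2 .$$

So (H6) holds with $\kappa=1$. □

Lemma 3 also handles inertia that is not summable. Let

$$f(v)=g(Kv)+\langle q,v\rangle, \tag{8}$$

where $g:Y\to\mathbb R$ is strongly convex with Lipschitz gradient. Let $L>0$ now be a Lipschitz constant of $\nabla f$. Starting from $y_1=x_0\in\mathscr S$, consider

$$x_n=P_{\mathscr S}\big(y_n-L^{-1}\nabla f(y_n)\big),\qquad y_{n+1}=x_n+\frac{\lambda_n-1}{\lambda_{n+1}}(x_n-x_{n-1}).$$

The *projected gradient method* has $\lambda_n\equiv1$. *FISTA* [6] has $\lambda_0=0$ and $\lambda_n^2-\lambda_n=\lambda_{n-1}^2$, with $\lambda_n\ge1$ for $n\geq1$.

**Theorem 2.** *Let $K$ have finite order, and suppose that the function (8) has a minimizer $r$ on $\mathscr S$. For both methods, $x_n\to r$ in $L^p(\Omega)$ for $1\le p<2$. If $\mathscr S$ is a box, then $x_n\to r$ in $L^2(\Omega)$.*

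*Proof.* Subtract a constant so that $f(r)=0$. Since $\langle\nabla f(r),\phi\rangle=0$ on $D(r)$, there are $c_1,c_2>0$ such that

$$f(v)\ge c_1\|K(v-r)\|^2\quad(v\in\mathscr S),\qquad f(r+\phi)\le c_2\|K\phi\|^2\quad(\phi\in D(r)).$$

We use the standard inequality [6, Lemma 2.3]

$$f(x_n)+\tfrac L2\|x_n-p\|^2\le f(p)+\tfrac L2\|y_n-p\|^2\qquad(p\in\mathscr S). \tag{9}$$

Define the following quantities, with $z_0=x_0$ and $V_0=0$.

- For the projected gradient method: $z_n=x_n$ and $V_n=\sum_{j=1}^nf(x_j)$.
- For FISTA: $z_n=x_{n-1}+\lambda_n(x_n-x_{n-1})$ and $V_n=\lambda_n^2f(x_n)$.

In both cases,

$$V_n+\tfrac L2\|z_n-p\|^2\le V_{n-1}+\tfrac L2\|z_{n-1}-p\|^2+\lambda_nf(p)\qquad(p\in\mathscr S). \tag{10}$$

For the first method this is (9). For FISTA, apply (9) at $(1-\lambda_n^{-1})x_{n-1}+\lambda_n^{-1}p$, use convexity, and multiply by $\lambda_n^2$.

Put $T_n=\sum_{j=1}^n\lambda_j$, so that $T_n\to\infty$. For FISTA, $T_n=\lambda_n^2$ and

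$$x_n=T_n^{-1}\sum_{j=1}^n\lambda_jz_j. \tag{11}$$

For the projected gradient method, $f(x_n)$ is nonincreasing by (9). So in both cases $T_nf(x_n)\le V_n$.

By (10) with $p=r$, the sequence $\mathcal E_n=V_n+\frac L2\|z_n-r\|^2$ decreases to a limit $\mathcal E_\infty$. Hence $\{z_n\}$ and $\{x_n\}$ are bounded, and for some $a>0$,

$$\|K(x_n-r)\|\le\tau_n:=aT_n^{-1/2}.$$

Let $\phi_n\in D(r)$ satisfy $\|K\phi_n\|\le\theta\tau_n$. Then $\phi_n\rightharpoonup0$ and $0\le T_nf(r-\phi_n)\le c_2a^2\theta^2$. Summing (10) with $p=r-\phi_n$ gives, for $N\le j\le n$,

$$L\langle z_j-r,\phi_n\rangle\le\mathcal E_N-\mathcal E_\infty+L\langle z_N-r,\phi_n\rangle+c_2a^2\theta^2 .$$

For the projected gradient method take $j=n$. For FISTA average over $j$ with the weights in (11); the total weight of the indices $j<N$ tends to zero as $n\to\infty$. In both cases,

$$L\limsup_{n\to\infty}\langle x_n-r,\phi_n\rangle\le\mathcal E_N-\mathcal E_\infty+c_2a^2\theta^2 .$$

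Letting $N\to\infty$ gives (6), and Lemma 3 applies. □

## 5 Illustrations and sharpness

### 5.1 Operators of finite order

Two dual criteria are convenient.

- Inequality (2) holds if every $\psi\in C_c^\infty(U)$ equals $K^*g$ for some $g$ with $\|g\|\le C\|\psi\|_\nu$.
- Inequality (3) holds if $\|\chi K^*g\|_\nu\le C\|g\|$ for all $g$, for some $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $U$.

**Example 1 (elliptic control).** Let $K$ be the inverse of the Dirichlet Laplacian on $\Omega$. It is compact and self-adjoint. Take $\nu=(2,\dots,2)$ and $U\Subset\Omega$. The first criterion holds with $g=-\Delta\psi$, and the second is the interior $H^2$ estimate [13]. No regularity of $\partial\Omega$ is needed.

**Example 2 (parabolic control).** Let $\Omega=(0,T)\times\Omega_0$. Let $Kv=y$ solve $y_t-\Delta y=v$ with zero initial and boundary data. This operator is compact by the Aubin–Lions lemma. Take $\nu=(1,2,\dots,2)$ and $U\Subset\Omega$.

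The first criterion holds with $g=-\psi_t-\Delta\psi$. For $p=K^*g$, the standard energy estimate gives $\|p_t\|+\|\Delta p\|\le C\|g\|$. Together with the interior $H^2$ estimate, this gives the second criterion.

**Example 3 (linear-quadratic control with one input).** Let $\dot x=Ax+bv$ on $(0,T)$ with $x(0)=0$. For matrices $C_1,C_2$, put $Kv=(C_1x(\cdot),C_2x(T))$, with the $L^2$ norm on the first component. This operator is compact. Assume $C_1e^{tA}b\not\equiv0$, and let $k\ge1$ be the least integer with $c:=C_1A^{k-1}b\ne0$. Then

$$K^*(g,z)(t)=\int_t^T\langle C_1e^{(\sigma-t)A}b,g(\sigma)\rangle\,d\sigma+\langle C_2e^{(T-t)A}b,z\rangle .$$

Differentiating $k$ times shows that $K^*$ is bounded into $H^k(0,T)$, which gives the second criterion with $\nu=k$. For a scalar function $\varphi$,

$$\Big(-\frac d{dt}\Big)^kK^*(\varphi c,0)(t)=|c|^2\varphi(t)+\int_t^T\langle C_1A^ke^{(\sigma-t)A}b,c\rangle\,\varphi(\sigma)\,d\sigma .$$

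Equating this to $(-1)^k\psi^{(k)}$ gives a Volterra equation of the second kind, whose solution satisfies $\|\varphi\|\le C\|\psi\|_k$. Both $K^*(\varphi c,0)$ and $\psi$ have vanishing derivatives of orders $0,\dots,k-1$ at $T$. They therefore coincide, and the first criterion holds.

**Example 4 (tomography).** For the Radon transform $K$ on the unit ball of $\mathbb R^d$, $d\ge2$, the norm $\|Ke\|$ is equivalent to $\|e\|_{H^{-(d-1)/2}}$ [18, Theorem II.5.1]. So $K$ has finite order.

In Examples 1–4, Algorithm 1 under (H5), the projected gradient method and FISTA all converge in $L^2$ for the problem

$$\min_{v\in\mathscr S}\ \tfrac12\|Kv-y\|^2+\langle q,v\rangle .$$

This holds for every box, all data $y,q$, and all feasible starting points.

**Example 5 (a spatial Nash–Cournot model).** Let $n$ firms supply quantities $v^1,\dots,v^n$ along a bounded interval $I$, with capacity bounds and linear costs. Suppose that total supply lowers the price through the operator

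$$(\mathcal Gv)(x)=\int_Ie^{-|x-y|}v(y)\,dy .$$

The equilibrium operator is $Pv+q$, where $(Pv)^i=\mathcal G(v^i+\sum_jv^j)$. Since $\langle\mathcal Ge,e\rangle=2\|e\|_{-1}^2$, the form $\langle Pe,e\rangle$ is equivalent to $\sum_i\|e^i\|_{-1}^2$. Take $\Omega$ to be $n$ disjoint copies of $I$. Then $P^{1/2}$ has finite order, and Corollary 2 applies with $Q=0$.

### 5.2 The two Sobolev exponents must agree

**Theorem 3.** *Let $0<\nu<\nu'$, $\Omega=(0,2)$ and $\mathscr S=\{|v|\le1\}$. There are $r\in\mathscr S$ and a compact operator $K$ satisfying*

$$\|e\|_{-\nu'}\le\|Ke\|\le C\|e\|_{-\nu}\qquad(e\in\mathscr H) \tag{12}$$

*with the following property. Apply Algorithm 1 to $B(v,t)=\langle K(v-r),K(t-v)\rangle$ with $\delta_m=\gamma_m=\sigma_m=0$, $\omega_m=1$, any admissible $\zeta,\mu$, and $\rho_1\le\zeta/\|K\|^2$. For a suitable starting point in $\mathscr S$, the iterates converge weakly, but not in norm, to the unique solution $r$. The same holds for the projected gradient method applied to $\frac12\|K(v-r)\|^2$.*

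*Proof.* By scaling, it suffices to treat $\mathscr S=\{|v|\le R\}$ for one value of $R$.

*Step 1: a slowly turning sequence.* We use a compactly supported, sufficiently smooth orthonormal wavelet $\psi$ [12, 17]. The functions $2^{n/2}\psi(2^nx-j)$ are orthonormal, and every finite linear combination $g$ of those at one level $n\ge0$ satisfies

$$\|g\|_\nu\le C2^{n\nu}\|g\|,\qquad\|g\|_{-\nu'}\le C2^{-n\nu'}\|g\|. \tag{13}$$

For an interval $J$, let $g_{n,J}$ be the sum of the functions $\psi(2^nx-j)$ supported in $J$. These sums are uniformly bounded, and $\|g_{n,J}\|^2$ is comparable to $|J|$ when $2^n|J|$ is large.

Put $i_k=\sum_{j=1}^{k-1}j^2$ and $\vartheta_k=\pi/(2k^2)$. Call $\{i:i_k\le i<i_{k+1}\}$ the $k$-th *stage*. We use only the stages $k\ge k_0$, with $k_0$ large. Note that $i_{k+1}/i_k\to1$. Define

$$z_k=\frac{g_{i_k,(0,1)}}{\|g_{i_k,(0,1)}\|},\qquad h_i=g_{i,J_i},\qquad J_i=\Big(1+\frac1{i+1},\,1+\frac1i\Big).$$

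The $z_k$ are orthonormal, and $\|h_i\|$ is comparable to $1/i$. For $i$ in stage $k$ put

$$c_i=\cos\big((i-i_k)\vartheta_k\big)z_k+\sin\big((i-i_k)\vartheta_k\big)z_{k+1},\qquad p_i=c_i+h_i .$$

The formula for $c_i$ remains valid at $i=i_{k+1}$, so $\|c_i-c_{i+1}\|\le\vartheta_k$. Therefore

$$\|p_i\|^2=1+\|h_i\|^2,\qquad\sum_i\|p_i-p_{i+1}\|^2<\infty .$$

Choose $R\ge\sup_i\|p_i\|_\infty$. Let $r=-R\operatorname{sgn}h_i$ on each $J_i$, and $r=0$ elsewhere. Then $r+p_i\in\mathscr S$, and $eh_i\ge0$ a.e. for every $e\in\mathscr S-r$.

*Step 2: the operator.* Fix $\nu<\alpha<\beta<\nu'$ and put $\eta_i=2^{-\beta i}$. Define the linear functionals

$$\Lambda_i(e)=\frac{\langle e,h_i\rangle}{\|h_i\|^2},\qquad\Gamma_k(e)=\langle e,z_k\rangle-\sum_j\Lambda_j(e)\langle c_j,z_k\rangle .$$

Only stages $k-1$ and $k$ contribute to the sum. Let $K:\mathscr H\to H^{-\nu'}(\mathbb R)\oplus\ell^2\oplus\ell^2$ be given by

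$$Ke=\Big(e,\ \big(2^{-\alpha i_k}\Gamma_k(e)\big)_k,\ \big(\eta_i\Lambda_i(e)\big)_i\Big),$$

with the norm $\|\cdot\|_{-\nu'}$ on the first factor. By (13),

$$|\Lambda_i(e)|\le Ci\,2^{\nu i}\|e\|_{-\nu},\qquad|\Gamma_k(e)|\le Ci_{k+1}^2\,2^{\nu i_{k+1}}\|e\|_{-\nu}.$$

Since $\nu<\alpha<\beta$, this proves (12). Compactness follows from Rellich's theorem.

We have $\Lambda_j(p_i)=1$ if $j=i$ and $\Lambda_j(p_i)=0$ otherwise. Hence $\Gamma_l(p_i)=0$ for all $l$. For $i$ in stage $k$, (13) gives $\|p_i\|_{-\nu'}\le C2^{-\nu'i_k}\le\eta_i$, provided $k_0$ is large. Thus

$$\|Kp_i\|\le2\eta_i . \tag{14}$$

*Step 3: the switching inequality.* We claim that there is a summable sequence $a_i\geq0$ such that

$$\langle e,p_i-p_{i+1}\rangle\le a_i\quad\text{whenever }e\in\mathscr S-r\text{ and }\|Ke\|\le2\eta_i . \tag{15}$$

Let $i$ lie in stage $k$, and put $d_i=c_i-c_{i+1}\in\operatorname{span}\{z_k,z_{k+1}\}$. By the definition of $\Gamma_l$,

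$$\langle e,d_i\rangle=\sum_{l=k}^{k+1}\Gamma_l(e)\langle z_l,d_i\rangle+\sum_j\Lambda_j(e)\langle c_j,d_i\rangle .$$

The first sum is at most $C2^{\alpha i_{k+1}-\beta i}$, which is summable over $i$.

In the second sum, all $\Lambda_j(e)$ are nonnegative. For $i<j\le i_{k+1}$,

$$\langle c_j,d_i\rangle=\cos\big((j-i)\vartheta_k\big)-\cos\big((j-i-1)\vartheta_k\big)\le0 .$$

For $j>i_{k+1}$, the projection of $c_j$ onto $\operatorname{span}\{z_k,z_{k+1}\}$ is a nonnegative multiple of $c_{i_{k+1}}$. So again $\langle c_j,d_i\rangle\le0$.

For $j\le i$, only stages $k-1$ and $k$ contribute, and there

$$\langle c_j,d_i\rangle=\tfrac12\|d_i\|^2+\langle c_j-c_i,d_i\rangle\le(i-j+1)\vartheta_{k-1}^2,\qquad\Lambda_j(e)\le2\cdot2^{-\beta(i-j)}.$$

Hence the second sum is at most $C\vartheta_{k-1}^2$. This is summable over $i$, because $\sum_kk^2\vartheta_{k-1}^2<\infty$.

Finally, $\langle e,h_i-h_{i+1}\rangle\le\Lambda_i(e)\|h_i\|^2\le2\|h_i\|^2$, which is summable too. This proves (15).

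*Step 4: the iterates follow the sequence $\{p_i\}$.* We have $M_m\le\frac12\|K\|^2A_m$, so the chosen parameters give $\rho_m\equiv\rho_1$. Then $\mu_m^*$ is a constant $\mu^*>0$. Write $\tilde v_m=v_m-r$ and $\tilde t_m=t_m-r$. Since $B(t_m,r+p)\le\frac12(\|Kp\|^2-\|K\tilde t_m\|^2)$, inequality (7) gives, for $p\in\mathscr S-r$ and $\lambda=\mu\rho_1$,

$$\|\tilde v_{m+1}-p\|^2\le\|\tilde v_m-p\|^2+\lambda\big(\|Kp\|^2-\|K\tilde t_m\|^2\big)-\mu^*\|v_{m+1}-t_m\|^2. \tag{16}$$

By (9), the projected gradient method satisfies the same inequality with $t_m=v_{m+1}$, $\lambda=1/L$ and $\mu^*=1$.

Start at $v_1=r+p_I$, and put $i(1)=I$. Given $i=i(m)$, there are two cases.

If $\|K\tilde t_m\|>2\eta_i$, put $i(m+1)=i$. By (14) and (16), $\|\tilde v_{m+1}-p_i\|\le\|\tilde v_m-p_i\|$.

Otherwise put $i(m+1)=i+1$. By (15) with $e=\tilde t_m$ and Young's inequality,

$$\begin{aligned}\|\tilde v_{m+1}-p_{i+1}\|^2-\|\tilde v_{m+1}-p_i\|^2&=2\langle\tilde v_{m+1},p_i-p_{i+1}\rangle+\|p_{i+1}\|^2-\|p_i\|^2\\&\le2a_i+\mu^*\|v_{m+1}-t_m\|^2+\frac{\|p_i-p_{i+1}\|^2}{\mu^*}+\|h_{i+1}\|^2 .\end{aligned}$$

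Adding (16) with $p=p_i$, we get

$$\|\tilde v_{m+1}-p_{i+1}\|^2\le\|\tilde v_m-p_i\|^2+b_i,\qquad b_i=4\lambda\eta_i^2+2a_i+\frac{\|p_i-p_{i+1}\|^2}{\mu^*}+\|h_{i+1}\|^2 .$$

The second case occurs at most once for each $i$, and $\sum b_i<\infty$. Choose $I$ with $\sum_{i\ge I}b_i\le1/4$. Then $\|\tilde v_m-p_{i(m)}\|\le1/2$, and hence

$$\|v_m-r\|\ge\tfrac12\qquad\text{for all }m .$$

On the other hand, (16) with $p=0$ shows that $\{v_m\}$ is bounded, $K\tilde t_m\to0$ and $\|v_{m+1}-t_m\|\to0$. Since $K$ is injective, $r$ is the unique solution and $v_m\rightharpoonup r$. □

**Remark 3.** The bifunction in Theorem 3 satisfies (H1)–(H4) and the inequality in (H6) with $\kappa=1$. Only the finite order of $K$ is missing.

For $0<\nu\le\nu'$, consider all least squares problems on boxes in $L^2(0,2)$ whose operator satisfies (12). By Corollary 1 and Theorem 3, Algorithm 1 under (H5) is guaranteed to converge in norm on this class **if and only if $\nu=\nu'$**.

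## 6 Conclusions

On a box in $L^2(\Omega)$, anchoring is unnecessary for pseudomonotone problems that satisfy the standard hypotheses and the angle condition (H6) for an operator of finite order. The singular set of the solution may be arbitrary. The same localization argument gives norm convergence of the projected gradient method and FISTA for the corresponding minimization problems. Any gap between the two Sobolev exponents allows the unanchored extragradient and projected gradient methods to fail.

Three cases are not settled here: monotone operators with a dominant skew part, for which (H6) can fail; infinitely smoothing operators, such as Gaussian blur; and the endpoint $p=2$ in Theorem 2 under unbounded constraints.
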